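# On the Optimal Communication Cost of Nested Decentralized Gradient Methods with Preset Coefficients and Fluctuating Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of smooth, strongly convex local functions by *nested* methods, in which each consensus step averages everything that the agents have stored. The standard example, NEAR-DGD, stores one vector and reaches accuracy $\epsilon$ with $O(\ell^2)$ communications, where $\ell=\log(1/\epsilon)$. We determine the complexity of nested methods whose updates are linear, with arbitrary preset coefficients common to all agents, when the consensus weights may fluctuate by an arbitrarily small fixed amount. With $m$ stored vectors, $O(\ell^{1+1/m})$ consensus steps suffice. If the number of gradient evaluations is polynomial in $\ell$, this is optimal for every fixed $m$, up to a factor $(\log\ell)^{1/m}$. With unrestricted storage, the optimal cost in transmitted vectors plus gradient evaluations is $\Theta(\ell\log\ell)$. The results hold on every connected network with at least two agents. They concern the dependence on $\epsilon$, with all other parameters fixed.

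**Index Terms.** Distributed optimization, communication complexity, memory, lower bounds.

## I. Introduction

Consider $n\ge2$ agents in a connected network that cooperate to solve

$$\min_{x\in\mathbb R^p}\ \bar f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$

where the smooth, strongly convex function $f_i$ is known only to agent $i$. The agents communicate by averaging with their neighbors according to a symmetric doubly stochastic matrix $\mathbf W$. Let $\beta<1$ be the second largest modulus of an eigenvalue of $\mathbf W$, let $x^\star$ solve (1.1), and write $\ell=\log(1/\epsilon)$.

The NEAR-DGD method [1] alternates local gradient steps with consensus steps. Berahas, Bollapragada and Wei [2] analyzed it with several steps of both kinds. With an increasing number of consensus steps, and a number of gradient steps that decreases to one, they obtained accuracy $\epsilon$ using $O(\ell)$ gradient evaluations and $O(\ell^2)$ communications. Their broader aim was to balance the two kinds of steps so as to minimize the total cost.

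In NEAR-DGD, a consensus step overwrites the entire state of an agent. No dual variable or old gradient is kept aside. We call a method with this property *nested*, and ask for the least cost attainable by such methods. The class allows any number of local steps, steplengths of any size and sign, and auxiliary vectors such as averaged momentum [3].

Four lines of research are closely related.

1. **Multiple consensus steps** [1], [2], [4]. These methods raise the consensus accuracy as they converge, and their communication bounds contain the factor $\ell^2$.
2. **Methods with private state** [5], [6], [7]. EXTRA and gradient tracking need only $O(\ell)$ communications, and gradient tracking tolerates time-varying weights [6]. They are not nested. The lower bounds for unrestricted memory are also linear in $\ell$ [8], [9].
3. **Impossibility results** [7], [10]. Qu and Li rule out linear convergence for a class of single-vector methods whose steplength has a limit. Sundararajan, Van Scoy and Lessard rule out exact convergence for time-invariant linear methods with one state. Neither result covers several vectors with arbitrary time-varying coefficients.
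4. **Gradient differences** [11], [12], [13], [14]. SVRG, SARAH and nested variance reduction estimate a gradient by a telescoping sum. Mime uses an SVRG correction for stateless clients of a central server. Our algorithms borrow these estimators, with consensus error in place of sampling error.

Our results are summarized in Table I. The exponent $2$ in [2] is the first term of a hierarchy: with $m$ vectors, the optimal exponent is exactly $1+1/m$. With unrestricted storage, giving up private state costs a factor of order exactly $\log\log(1/\epsilon)$. To our knowledge, both the upper and the lower bounds are new.

**Table I.** Dependence on $\ell$. The lower bounds are shown for $\ell^{O(1)}$ gradient evaluations.

| Method | Stored vectors | Transmitted vectors per agent | Reference |
|---|---|---|---|
| NEAR-DGD | $1$ | $O(\ell^2)$ | [1], [2] |
| Schedule A | fixed $m$ | $O(\ell^{1+1/m})$ | Theorem 3.4 |
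| Any nested method | fixed $m$ | $\Omega(\ell^{1+1/m}/(\log\ell)^{1/m})$ | Theorem 4.5 |
| Schedule B | $O(\log\ell)$ | $O(\ell\log\ell)$ | Theorem 3.4 |
| Any nested method | unrestricted | $\Omega(\ell\log\ell)$ | Theorem 4.3 |
| Gradient tracking (not nested) | $O(1)$ | $O(\ell)$ | [6] |

The lower bounds have two restrictions. The updates must be linear with preset coefficients common to all agents, as in the oblivious model of [15]. The method must also tolerate an arbitrarily small fluctuation of $\mathbf W$. Section V explains why some uncertainty about $\mathbf W$ is necessary.

Section II defines the class and two new methods. Section III analyzes these methods, Section IV proves the lower bounds, and Section V concludes.

## II. Nested Methods with Multiple Stored Vectors

### A. The class of methods

A *nested method* consists of local stages $0,\dots,T$, separated by consensus steps $1,\dots,T$.

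- **Stage $t$.** Each agent starts with the $m_t$ vectors delivered by consensus step $t$ (none if $t=0$). It evaluates its gradient at finitely many points. Each point is a linear combination of the delivered vectors and of the gradients already evaluated in this stage. The agent then forms $m_{t+1}\ge1$ such combinations and erases everything else. In stage $T$ it forms one combination, its output.
- **Consensus step $t$.** Each of the $m_t$ stacked vectors $\mathbf z\in\mathbb R^{np}$ is replaced by $(\mathbf W_t\otimes I_p)\mathbf z$.

The schedule and the coefficients are the same for all agents and are fixed in advance. The coefficients are arbitrary real numbers. All these choices may depend on $\epsilon$, $n$, $p$ and the parameters $\mu,L,\mathbf W,\eta$ of Section III.

The *memory* of the method is $\max_t m_t$; scratch space within a stage is free. Its *volume* is $V=\sum_t m_t$, the number of vectors that each agent transmits. We write $N$ for the number of gradient evaluations per agent. NEAR-DGD started at the origin, with any preset schedule, is a nested method of memory one.

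### B. Chained gradient estimates

A *sweep* consists of $t_c$ consensus steps, with $t_c$ constant. A *$d$-copy* of a stacked vector is that vector after at least $d$ sweeps. Let $\nabla\mathbf f$ denote the stacked local gradients.

For $0\le s<s'$, a *link* from $s$ to $s'$ is a vector $\nabla\mathbf f(\mathbf y')-\nabla\mathbf f(\mathbf y)$, where $\mathbf y'$ and $\mathbf y$ are copies of the iterates $\mathbf x_{s'}$ and $\mathbf x_s$. A link from $-1$ to $s'$ is a vector $\nabla\mathbf f(\mathbf y')$.

Both methods start at $\mathbf x_0=0$ and run $J$ iterations. Iteration $k$ uses a chain $-1=s_0<s_1<\dots<s_r=k$ and has the form

$$\mathbf x_{k+1}=\mathbf x_k'-\alpha\sum_{i=1}^r\mathbf g_i,\tag{2.1}$$

where $\mathbf x_k'$ is a $1$-copy of $\mathbf x_k$, and $\mathbf g_i$ is a copy of a link from $s_{i-1}$ to $s_i$.

**Schedule A (memory $m$).** Let $w=\max\{2,\lceil J^{1/m}\rceil\}$. The *order* $j(k)$ is the largest $j\le m-1$ such that $w^j$ divides $k$. Call an order $j\in\{0,\dots,m-2\}$ *stored* if $j\equiv m\pmod 2$.

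If $j(k)=m-1$, put $\pi(k)=-1$. Otherwise let $j'\in\{j(k),j(k)+1\}$ be the stored order, and let $\pi(k)$ be the largest multiple of $w^{j'}$ that is less than $k$.

For each stored order $j$, the agents keep copies of a pair $(\mathbf x_s,\mathbf v_s)$, where $s$ is the latest multiple of $w^j$ processed so far. With $\mathbf v_{-1}=0$, iteration $k$ is as follows.

1. Perform $w^{j(k)+1}$ sweeps.
2. Obtain $\mathbf v_k$ by adding a link from $\pi(k)$ to $k$ to the current copy of $\mathbf v_{\pi(k)}$. Overwrite the pairs of stored orders at most $j(k)$.
3. Subtract $\alpha\mathbf v_k$ from the current copy of $\mathbf x_k$, and perform $w^{j(k)+1}$ sweeps. The result is $\mathbf x_{k+1}$.

If $m$ is odd, the agents store $(m-1)/2$ pairs and the current iterate. If $m$ is even, they store $m/2$ pairs, and the current iterate is a linear combination of the pair of order zero. In both cases the memory is $m$.

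**Schedule B (growing memory).** Each iteration consists of three sweeps, the local update, and three more sweeps. For $j\ge0$ put

$$\sigma_j(k)=2^j\big(\lfloor k/2^j\rfloor-2\big),\qquad\text{so that}\qquad 2\cdot2^j\le k-\sigma_j(k)<3\cdot2^j.\tag{2.2}$$

The chain is $k>\sigma_0(k)>\sigma_1(k)>\cdots$, ended at its first negative term, which is replaced by $-1$.

The link into $k$ is computed in iteration $k$. The link into $s=\sigma_j(k)\ge0$ is determined by $(j,s)$. It is computed once, in iteration $s+2^j$. For each $j$ with $2^j\le J$ and each multiple $s$ of $2^j$, this link and a copy of $\mathbf x_s$ are kept through iteration $s+3\cdot2^j-1$.

## III. Convergence Analysis

**Assumption 3.1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $\kappa=L/\mu>1$. The problem is scaled so that $\|x^\star\|\le1$ and $\|\nabla f_i(x^\star)\|\le L$ for all $i$.

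**Assumption 3.2.** For a fixed $\eta\in(0,1)$, we have $\mathbf W_t=(1-\zeta_t)\mathbf W+\zeta_tI$, where the numbers $\zeta_t\in[0,\eta]$ are unknown to the method.

A method is *$\epsilon$-accurate* if the average of the outputs is within $\epsilon$ of $x^\star$ whenever these assumptions hold. Unspecified constants may depend on $n,\kappa,\mathbf W,\eta$, and on $m$ when $m$ is fixed.

For a stacked vector with average $\bar z$, let $|\mathbf z|^2=\frac1n\sum_i\|z_i\|^2$ and $\operatorname{dev}(\mathbf z)=|\mathbf z-\mathbf 1\otimes\bar z|$. A consensus step preserves $\bar z$ and multiplies $\operatorname{dev}(\mathbf z)$ by at most $\bar\beta=\beta+\eta(1-\beta)<1$. This section uses no other property of the matrices, so it also covers $\mathbf W_t\equiv\mathbf W$. We set

$$\alpha=\frac1L,\qquad\rho=1-\frac1{2\kappa},\qquad\delta=\frac1{34\kappa},\qquad t_c=\Big\lceil\frac{\log(1/\delta)}{1-\bar\beta}\Big\rceil .$$

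A sweep then multiplies $\operatorname{dev}$ by at most $\delta$.

**Lemma 3.3 (Convergence of chained methods).** *Suppose Assumptions 3.1 and 3.2 hold, and that in every iteration (2.1):*

*(a) $\mathbf g_i$ is a $(k-s_{i-1})$-copy of its link;*

*(b) every gradient in these links that belongs to an index $s$ is evaluated at a $(k-s+1)$-copy of $\mathbf x_s$.*

*Then $\|\bar x_k-x^\star\|\le\rho^k$ and $\operatorname{dev}(\mathbf x_k)\le\rho^k$ for all $k\le J$.*

*Proof.* The claim holds for $k=0$. Suppose it holds up to $k$. Every copy of $\mathbf x_s$, $s\le k$, is within $2\rho^s$ of $\mathbf 1\otimes x^\star$. Hence a link from $s$ has norm at most $4L\rho^s$, also when $s=-1$. Since $\rho\ge1/2$, (a) gives

$$\operatorname{dev}(\mathbf x_{k+1})\le\delta\rho^k+4\sum_{d\ge1}\delta^d\rho^{k-d}\le17\delta\rho^k\le\rho^{k+1}.$$

By (b), the average of a stacked gradient belonging to $s$ is within $L\delta^{k-s+1}\rho^s$ of $\nabla\bar f(\bar x_s)$. These exact gradients telescope along the chain, and each index occurs at most twice. A gradient step of length $1/L$ on $\bar f$ contracts by the factor $1-1/\kappa$. Therefore

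$$\|\bar x_{k+1}-x^\star\|\le\Big(1-\frac1\kappa\Big)\rho^k+2\sum_{d\ge0}\delta^{d+1}\rho^{k-d}\le\Big(1-\frac1\kappa+4\delta\Big)\rho^k\le\rho^{k+1}.\qquad\blacksquare$$

The lemma says that the averaging a link needs depends on how far back it starts. Only the link from $-1$ needs order $k$ sweeps, and both schedules recompute it rarely when more than one vector is available.

**Theorem 3.4 (Upper bounds).** *Let $\epsilon\le1/3$ and $J=\lceil2\kappa\ell\rceil$. Both schedules are $\epsilon$-accurate, and $\operatorname{dev}(\mathbf x_J)\le\epsilon$.*

*(i) Schedule A has memory $m$, $N\le2J$, and $T=O(t_cJ^{1+1/m})$.*

*(ii) Schedule B has memory at most $5\log_2J+6$, $N\le6J$, and $T=6t_cJ$. In particular, $V=O(\ell\log\ell)$.*

*Proof.* Since $\rho^J\le\epsilon$, accuracy follows once we verify (a) and (b).

(i) The chain of $k$ is $k,\pi(k),\pi(\pi(k)),\dots$. If $\pi(k)\ge0$, then $\pi(k)$ has order at least $j(k)$, and it lies in the same aligned block of $w^{j(k)+1}$ consecutive integers as $k$. These blocks are nested. Thus every $s\ge0$ on the chain satisfies

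$$k-s+1\le k-\pi(s)\le w^{j(s)+1}.$$

This includes the case $\pi(s)=-1$, because $k<w^m$. Step 1 of iteration $s$ now gives (b), and step 3 gives (a). The number of sweeps is at most

$$\sum_{j<m}2w^{j+1}(J/w^j+1)\le2mwJ+4w^m=O(J^{1+1/m}).$$

Each iteration computes one link, so $N\le2J$.

(ii) Let $s=\sigma_j(k)\ge0$. By (2.2), both gradients belonging to $s$ are evaluated between iterations $s+2^j$ and $k$. They therefore use $6\cdot2^j$-copies of $\mathbf x_s$, while $k-s+1\le3\cdot2^j$. The link into $s$ is computed at least $2^j$ iterations before iteration $k$, so it undergoes at least $6\cdot2^j>k-\sigma_{j+1}(k)$ sweeps. For the index $k$ and the link into it, the sweeps of iteration $k$ suffice.

For each $j$, at most three iterates and two links are stored at any time, in addition to the current iterate. At most $J+\sum_{j\ge0}J/2^j=3J$ links are computed. $\blacksquare$

## IV. Lower Bounds

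Fix an $\epsilon$-accurate nested method, and put

$$\Lambda=\frac{\ell}{\log(N+T+2)}.$$

We first convert accuracy into constraints on the coefficients of the method. We then bound the rank of the information that crosses a consensus step. Bounding width by rank is a classical device [16].

### A. Constraints on the coefficients

Multiplying all $f_i$ by a constant, we may assume that $\mu=1-\gamma$ and $L=1+\gamma$. We may also take $p=1$, since we can add $x^2/2$ in every other coordinate. Write $f_i'(x)=x-\varphi_i(x)$.

Number the gradient evaluations, called *queries*, by $k=1,\dots,N$. Let $t_k$ be the stage of query $k$, and let $\boldsymbol\varphi_k\in\mathbb R^n$ collect the values of the $\varphi_i$ at that query. By induction, each stacked vector held in stage $t$ has the form

$$\sum_l g_l\,\mathbf W_t\cdots\mathbf W_{t_l+1}\boldsymbol\varphi_l,\tag{4.1}$$

where the scalars $g_l$ depend only on the method. Let $G_{kl}$ be these scalars for the point of query $k$; they vanish unless $l<k$.

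The *row* $R_k$ is the signed measure that gives mass $G_{kl}$ to each query $l$ with $t_l<t_k$. Everything computed after stage $t$ depends on stages $0,\dots,t$ only through $m_{t+1}$ vectors. Hence:

**(Rank)** The rows $R_k$ with $t_k>t$, restricted to stages $0,\dots,t$, span a space of dimension at most $m_{t+1}$.

Let $\Omega$ consist of the queries and one more point $\star$, which represents the minimizer. It has a stage of its own, and $R_\star$ is the unit mass at $\star$.

We use partitions $\mathcal P_0=\{\Omega\},\mathcal P_1,\dots,\mathcal P_S$, each refining the previous one. An *$r$-cell* is a member of $\mathcal P_r$, and an *$r$-set* is a union of $r$-cells. A cell is *mixed* if it contains points of two different stages.

**Lemma 4.1 (Cell structure).** *There are constants $C_0\ge10$ and $\lambda\in(0,1)$ with the following property. Put*

$$K=(N+T+2)^{C_0},\quad\theta=K^{-6},\quad h=\frac{\log\theta}{\log\lambda},\quad S=\Big\lfloor\frac{\ell}{6\log K}\Big\rfloor-1,$$

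*and suppose $S\ge1$. Give stage $t$ the time $t/h$, and let $\tau_k=t_k/h$. There are nested partitions such that, for all $1\le s\le S$, $0\le r\le S$ and every $r$-set $Z$:*

*(A) If $j,k$ lie in the same $s$-cell, then $|R_j(Z)-R_k(Z)|\le K\theta^{s-r}$.*

*(B) Let query $k$ lie in a mixed $s$-cell. If $Z'$ is the part of $Z$ in any collection of stages with times at least $\tau_k-x$, then $|R_k(Z')|\le K\theta^{s-r-x}$.*

*(C) The $S$-cell of $\star$ contains a query.*

*Proof.* Choose an interval $\mathcal I\subset[0,\eta]$ of positive length and $\lambda\in(0,1)$ such that all eigenvalues of $(1-\zeta)\mathbf W+\zeta I$ have modulus at least $\lambda$ for $\zeta\in\mathcal I$. Let $Q$ be a sufficiently large fixed power of $N+T+2$, and let $K=Q^{10}$.

*Step 1: the partitions.* For $B\subset\Omega$, let $\Phi_k(B)$ be the vector with first coordinate $R_k(B)$ and further coordinates

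$$\mathbf 1[t_k=t]\ \lambda^{t-u}R_k(B\cap\text{stage }u),\qquad0\le u<t\le T.$$

Given nested partitions, define the pseudometric

$$d(j,k)=\max_{0\le r\le S}\ \max_{B\in\mathcal P_r}\ \theta^r\|\Phi_j(B)-\Phi_k(B)\|_\infty .$$

Start with trivial partitions. Suppose some $s$-cell, $s\ge1$, can be split into two nonempty parts whose cross distances all exceed $Q^7\theta^s$. Then split it, intersect the deeper cells with the two parts, and recompute $d$. This process terminates because $\Omega$ is finite.

At termination, any two points of an $s$-cell are joined by a path with steps of length at most $Q^7\theta^s$. So the cell has diameter at most $Q^8\theta^s$. Summing over the cells of $Z$ gives (A). Comparing $k$ with a point of another stage in its cell, and summing over cells and stages, gives (B).

Each earlier $r$-cell is a union of at most $N+1$ final $r$-cells, and $\Phi$ is additive. A final distance is therefore at least $1/(N+1)$ times any of its earlier values. Thus

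$$d(j,k)\ge Q^6\theta^s\quad\text{if $j,k$ lie in different $s$-cells}.\tag{4.2}$$

To prove (C), we construct an instance from these partitions.

*Step 2: the weights.* Let $\xi^1=\mathbf 1,\xi^2,\dots,\xi^n$ be orthogonal eigenvectors of $\mathbf W$ with squared norm $n$. Let $\lambda^\nu_t$ be the eigenvalue of $\mathbf W_t$ on $\xi^\nu$. For a query $k$, put

$$z^\nu_k(B)=\sum_{l\in B\setminus\{\star\}}G_{kl}\,\lambda^\nu_{t_l+1}\cdots\lambda^\nu_{t_k}.$$

Put also $z^\nu_\star(B)=\mathbf 1[\nu=1,\ \star\in B]$. For each pair $j,k$, fix $(r,B)$ attaining $d(j,k)$. We claim that the $\zeta_t$ can be chosen so that, for all pairs and all $\nu\ge2$,

$$d(j,k)\le Q^3\theta^r\max_{\nu'\in\{1,\nu\}}|z^{\nu'}_j(B)-z^{\nu'}_k(B)|.\tag{4.3}$$

Choose the $\zeta_t$ independently and uniformly in $\mathcal I$. The polynomial $P=z^\nu_j(B)-z^\nu_k(B)$ is affine in each variable $\lambda^\nu_t$. Let $P_u$ be the sum of its terms that contain $\lambda^\nu_u$, and $P_{u,v}$ the sum of those that contain both $\lambda^\nu_u$ and $\lambda^\nu_v$. These are zero for indices outside $[1,T]$.

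The variable $\lambda^\nu_u$ is uniform on a subinterval of $[-1,1]$ of length at least $|\mathcal I|(1-\beta)$. Conditioning on the other variables gives $\Pr(|P_u|>Q|P|)=O(1/Q)$. The same argument applies to $P_{u,v}$ and $P_u$. By a union bound, some choice satisfies $|P_{u,v}|\le Q^2|P|$ for all $j,k,\nu,u,v$.

Each nonconstant term of $P$ corresponds to an interval of indices. The term for $[u,v]$ equals

$$P_{u,v}-P_{u-1,v}-P_{u,v+1}+P_{u-1,v+1},$$

so its modulus is at most $4Q^2|P|$. Since $|\lambda^\nu_t|\ge\lambda$, this bounds every coordinate of $\Phi_j(B)-\Phi_k(B)$ except the first. There are at most $2T$ nonconstant terms, so the constant term has modulus at most $(1+8TQ^2)|P|$. Finally, $R_j(B)-R_k(B)$ equals $z^1_j(B)-z^1_k(B)$ minus this constant term. This proves (4.3).

*Step 3: the functions.* In the Euclidean space with coordinates $(\nu,r,B)$, $B\in\mathcal P_r$, define for each agent $i$ and each $k\in\Omega$

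$$\Gamma_{ik}=\big(\theta^r\xi^\nu_i\,\mathbf 1[k\in B]\big),\qquad\Xi_{ik}=\big(\theta^r\xi^\nu_i\,z^\nu_k(B)\big).$$

Substituting the $\Gamma$'s for the $\boldsymbol\varphi$'s in (4.1) produces the query points $\Xi_{ik}$. Moreover, $\Xi_{i\star}=\frac1n\sum_{i'}\Gamma_{i'\star}$ for all $i$. Let $\Delta$ be the resulting average output minus $\Xi_{1\star}$.

We have $\sum_\nu(\xi^\nu_i)^2=n$. Hence $\|\Gamma_{ik}\|\le2\sqrt n$, and each agent has some $\nu\ge2$ with $|\xi^\nu_i|\ge1$. If $j,k$ are first separated at level $s$, then (4.2) and (4.3) give

$$\|\Gamma_{ij}-\Gamma_{ik}\|\le2\sqrt n\,\theta^s,\qquad\|\Xi_{ij}-\Xi_{ik}\|\ge Q^3\theta^s.$$

If they are never separated, then $\Gamma_{ij}=\Gamma_{ik}$.

For a given vector $v$, a standard Gaussian linear functional has modulus in $[\|v\|/Q,\,Q\|v\|]$ with probability $1-O(1/Q)$. After rescaling by $Q^{-2}$, a union bound gives a linear functional $\psi$ with

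$$Q^{-3}\|v\|\le|\psi(v)|\le Q^{-1}\|v\|$$

for all the differences above, all $\Gamma_{i\star}$, and $\Delta$.

The assignment $\psi(\Xi_{ik})\mapsto\psi(\Gamma_{ik})$, $k\in\Omega$, is then well defined, with Lipschitz constant at most $2\sqrt n/Q\le\gamma$. Extend it piecewise linearly to a $\gamma$-Lipschitz function $\varphi_i$ on $\mathbb R$. The resulting problem has minimizer $x^\star=\psi(\Xi_{1\star})$. It satisfies Assumption 3.1, because $|\psi(\Gamma_{i\star})|\le1/2$.

By induction on $k$, agent $i$ makes query $k$ at $\psi(\Xi_{ik})$. The error of the method is therefore $|\psi(\Delta)|$. If the $S$-cell $B$ of $\star$ contained no query, coordinate $(1,S,B)$ of $\Delta$ would be $-\theta^S$. The error would then be at least $Q^{-3}\theta^S>\epsilon$, a contradiction. $\blacksquare$

For large $\Lambda$ we have $S=\Theta(\Lambda)$ and $hS=\Theta(\ell)$. From now on we use only (Rank) and (A)–(C). For a time $\tau$, let $R_k^\tau$ be the restriction of $R_k$ to the queries of time at most $\tau$.

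### B. Descents

A method may converge to auxiliary points as well as to $x^\star$. The following notion covers both cases.

A *descent* is a sequence $X_a\supset X_{a+1}\supset\dots\supset X_b$, with $0\le a<b\le S$. Here $X_a$ is an $a$-set, $X_s$ is a union of mixed $s$-cells for $s>a$, and $X_b$ contains a query. Every query $k\in X_s$, $a<s\le b$, must satisfy:

**(D1)** $|R_k(X_a)-1|\le4(a+1)K\theta$.

**(D2)** $|R_k(Z)|\le4K\theta^{s-r}$ for all $a<r<s$ and all $r$-sets $Z\subset X_a\setminus X_r$.

Let $e(s)$ be the earliest time of a query in $X_s$. The *height* of the descent is $b-a$, and its *duration* is $e(b)-e(a)$.

By (A) and (C), the cells of $\star$ form a descent of height $S$, which we call the *central descent*. In it, every query $k\in X_s$, $s\ge1$, has $R_k(X_{s-1})\ne0$ by (A). Its entry times therefore increase strictly, and $S\le T<K$.

In any descent, (D1) and (D2) give, for queries $k\in X_s$ and $a\le r<s$,

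$$|R_k(X_r)-1|\le4(r+1)K\theta\le K^{-3}.\tag{4.4}$$

It follows that $e$ is strictly increasing and that every segment of a descent is a descent. Note also that, for $r>a$, unmixed $r$-cells are disjoint from $X_r$.

**Lemma 4.2 (Recent queries).** *Let $k\in X_s$ be a query in a descent, with $s>a$, and let $x\ge0$.*

*(i) If $\tau_k\le e(s-1)+x$, then the cell of $k$ at any level at least $s+x$ is unmixed.*

*(ii) If $\tau\ge\tau_k-x$ and $a\le r\le s-x-1$, then $|R_k^\tau(X_r)-1|\le K^{-2}$.*

*Proof.* If (i) failed, (B) would give $|R_k(X_{s-1})|\le K\theta$, contrary to (4.4). For (ii), (B) gives $|R_k(X_r)-R^\tau_k(X_r)|\le K\theta$; now apply (4.4). $\blacksquare$

### C. Unrestricted memory

**Theorem 4.3 (Volume lower bound).** *There are constants $c,C>0$ such that every $\epsilon$-accurate nested method with $\Lambda\ge C$ satisfies*

$$V\ge c\,\ell\log\Lambda .$$

*Proof.* We use the central descent. Put $m(\tau)=m_{\lfloor h\tau\rfloor+1}$, so that $\int_0^{T/h}m(\tau)\,d\tau=V/h$. Apply the weak-type Hardy–Littlewood maximal inequality to the integrals of $m$ over the intervals $[e(r-1),e(r)]$. It gives an integer $s\in[S/3,2S/3]$ and a number $A=O(V/(hS))$ such that

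$$\int_{e(s-D)}^{e(s+D)}m(\tau)\,d\tau\le AD\qquad\text{for all integers }1\le D\le S/3.\tag{4.5}$$

Let $U(D)=e(s+D)-e(s-D)$. Apply Lemma 4.2(i) to the first query of $X_{s+D}$, viewed as a member of $X_{s-D+1}$. Its $(s+D)$-cell is mixed, so $U(D)>2D-1\ge D$. Define

$$D_1=1,\qquad D_{i+1}=D_i+\lceil U(D_i)\rceil+2\le5U(D_i)\quad(i\le q),$$

where $q$ is the last index with $D_q\le S/3$.

Fix $i\le q$ and $\tau\in[e(s-D_i),e(s+D_i))$. For $i\le l\le q$, let $k_l$ be the first query of $X_{s+D_l}$, and let $Z_l=X_{s-D_l+1}$. Each $k_l$ has time greater than $\tau$.

- If $l<l'$, Lemma 4.2(ii) with $x=U(D_l)$ gives $|R^\tau_{k_l}(Z_{l'})-1|\le K^{-2}$.
- If $l>l'$, apply Lemma 4.2(i). The queries of $Z_{l'}$ with time at most $\tau$ form a union of unmixed cells of level $s-D_{l'}+1+\lceil U(D_{l'})\rceil<s+D_l$. Then (D2) gives $|R^\tau_{k_l}(Z_{l'})|\le4K\theta\le K^{-2}$.

Take the rows $l=i,i+2,\dots$ and the columns $l'=i+1,i+3,\dots$. They give a square matrix of size $\lfloor(q-i+1)/2\rfloor<K$. It is entrywise within $K^{-2}$ of the upper triangular matrix of ones, whose inverse has maximum row sum norm at most $2$. Our matrix is therefore invertible. By (Rank) and $m(\tau)\ge1$,

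$$m(\tau)\ge(q-i+1)/3.$$

Now (4.5) yields $D_{i+1}/D_i\le15A/(q-i+1)$. Multiplying these inequalities,

$$S/3<D_{q+1}\le\frac{(15A)^q}{q!}\le\exp(15A).$$

Hence $V=\Omega(hS\log S)$, as claimed. $\blacksquare$

### D. Bounded memory

The preceding proof finds one independent row for every two scales. To obtain the exact exponent we need two. In Schedule A, they correspond to a stored gradient estimate and to the point where that gradient will be evaluated again.

Matrix norms below are maximum row sum norms. A *certificate of size $j$* for a descent $(X_s)_{a\le s\le b}$ of height $H$ consists of a time $\tau\ge e(a)$, queries $k_1,\dots,k_j\in X_a$ with times in $(\tau,e(b)]$, and $b$-sets $Z_1,\dots,Z_j\subset X_a$, such that

$$\mathbf A=\big[R^\tau_{k_i}(Z_l)\big]_{i,l}\quad\text{is invertible, with}\quad\|\mathbf A^{-1}\|\le\theta^{-2H}.$$

By (Rank), such a certificate forces memory at least $j$.

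**Lemma 4.4 (Fast descents have large rank).** *For each $j\ge1$ there is a constant $C_j\ge j$, depending only on $j$, with the following property. If $w\ge1$, every descent of height $H\ge C_jw^{j-1}$ and duration at most $wH$ has a certificate of size $j$.*

*Proof.* For $j=1$, take the first query of $X_{a+1}$, the time of the preceding stage, and $Z_1=X_a$. Then apply (4.4).

For $j\ge2$ we use the result for $j-2$, the certificate of size zero being empty. If $j\ge3$, put

$$F=\lceil C_{j-2}(24w)^{j-3}\rceil,\qquad E=\lceil24wF\rceil.$$

If $j=2$, put $E=1$. In both cases let $M=5E$, and choose $C_j$ so large that $H\ge200wM$. Denote the given descent by $(Y_s)_{a_0\le s\le b}$.

*Step 1: a maximal descent.* Put

$$a=a_0+\lceil H/4\rceil,\qquad X_a=Y_{a_0+1},\qquad Z_0=Y_{a_0}\setminus Y_{a_0+1}.$$

The only *test set of level $a$* is $Z_0$. For $r>a$, the test sets of level $r$ are the $r$-sets in $X_a\setminus X_r$. For $s=a+1,\dots,b$ in turn, let $X_s$ be the union of all mixed $s$-cells in $X_{s-1}$ in which every query $k$ satisfies

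$$|R_k(Z)|\le4K\theta^{s-r}\quad\text{for every test set $Z$ of every level $r<s$}.\tag{4.6}$$

By induction and (D2) for $Y$, we have $Y_s\subset X_s$. Property (D1) for $X$ follows from (D1) for $Y$ and the test $Z_0$. So $X$ is a descent, and its time interval lies within that of $Y$. From now on, $e$ refers to $X$.

*Step 2: the inner certificate.* Consider the integers $c\in[a_0+H/2,\,a_0+3H/4]$. There are at least $H/5$ of them. For an integer $1\le D\le H/4$, the sum of $e(c+D)-e(c-1)$ over these $c$ is at most $2DwH$. So fewer than $H/12$ of the terms exceed $24wD$. We can thus fix $c$ with

$$e(c+2M)-e(c-1)\le x:=48wM$$

and, if $j\ge3$, also with $e(c+F)-e(c-1)\le24wF\le E$. Put $b'=c+2M\le b$. Our choice of $C_j$ gives $x+2\le a-a_0$ and $x+1\le c-a$.

If $j\ge3$, the segment $(X_s)_{c\le s\le c+F}$ has a certificate of size $j-2$. Call its queries and sets *inner*. Let $\tau$ be its time and $\mathbf A_0$ its matrix, so that $\|\mathbf A_0^{-1}\|\le\theta^{-2F}\le\theta^{-E}$. If $j=2$, let $\tau=e(c-1)$. In both cases,

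$$e(c-1)\le\tau\le e(c-1)+E,\qquad\tau<e(b').$$

Call a query *past* if its time is at most $\tau$, and *future* if its time lies in $(\tau,e(b')]$. A cell is *revisited* if it contains both a past and a future query. Let $k_*$ be the first query of $X_{b'}$, and put $u=R^\tau_{k_*}$. We record three facts.

**(F1)** A past query in $X_c$ has unmixed cells at all levels at least $c+E$. This is Lemma 4.2(i).

**(F2)** Let $a<r<b'$. If an $r$-set $Z\subset X_a\setminus X_r$ contains no future query, then $|u(Z)|=|R_{k_*}(Z)|\le4K\theta^{b'-r}$.

**(F3)** Let a future query $k$ lie in a mixed $s$-cell, $s>a$, and let $Z$ be an $(a_0+1)$-set. By (B),

$$|R_k(Z)-R_k^\tau(Z)|\le K\theta^{s-a_0-1-x}\le K\theta^{s-a}.$$

*Step 3: a revisited cell outside the descent.* Consider the union of the $(c+M)$-cells in $X_a$ that contain a past query. It is disjoint from $X_{c+M}$ by (F1). Its $u$-mass is $u(X_a)\ge1/2$, by Lemma 4.2(ii). By (F2), it must contain a future query. So some $(c+M)$-cell in $X_a$ is revisited. By (F1), this cell lies outside $X_c$.

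Let $s\in(a,c]$ be the least level such that $X_a\setminus X_s$ contains a revisited $(s+M)$-cell. Choose a future query $k$ and a past query $y$ in that cell, and put $v=R^\tau_k$.

The $s$-cell of $k$ is mixed, lies in $X_{s-1}$ by minimality, and is not in $X_s$. Hence one of its queries violates (4.6). By (A), there is a test set $Z$ of some level $r<s$ with

$$|R_k(Z)|>3K\theta^{s-r}.$$

We claim that

$$|v(Z)|\ge\theta^{s-r},\qquad|u(Z)|\le5K\theta^{c+M-r}.\tag{4.7}$$

If $r=a$, then $Z=Z_0$. The first bound follows from (F3). The second follows from (F3) and (4.6), both applied to $k_*$.

If $r>a$, then no $(r+M)$-cell in $Z$ is revisited, by minimality of $s$. Let $Z^+$ be the union of those that contain no past query. It contains all future queries of $Z$, and $R_y(Z^+)=0$. Property (A) at level $s+M$ gives

$$|R_k(Z)-v(Z)|=|R_k(Z^+)|\le K\theta^{s-r},$$

which proves the first bound. The second follows from (F2) applied to the $(r+M)$-set $Z\setminus Z^+$.

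*Step 4: the remaining entries.* Add the rows $v,u$ and the columns $Z,Y_{a_0}$ to the inner certificate, in this order. Call the resulting matrix $\mathbf A$.

Every row belongs to a future query that lies in $Y_{a_0+1}$ and in a mixed cell of level greater than $a$. By (D1) for $Y$ and (F3), all entries of the last column lie in $[1/2,2]$.

An inner query $k_i$ lies in $X_c$ and has time at most $\tau+E$. By (4.6) and (B),

$$|R^\tau_{k_i}(Z)|\le4K\theta^{c-r}+K\theta^{c-r-E}\le5K\theta^{c-r-E}.$$

For an inner set $Z_l$, let $Z_l^-$ be the set of its past queries. By (F1), this is a union of unmixed $(c+E)$-cells. So (F2) gives $|u(Z_l)|\le4K\theta^{2M-E}$. All queries in $Z_l^-$ have time at least $e(c)\ge\tau_y-E$. Properties (A) and (B) at level $s+M$ therefore give

$$|v(Z_l)|=|R_k(Z_l^-)|\le|R_y(Z_l^-)|+K\theta^{s+M-c-E}\le2K\theta^{s+M-c-2E}.$$

*Step 5: inversion.* Multiply the row $v$ by $\theta^{c-s}\le1$, and the column $Z$ by $\theta^{r-c}\le\theta^{-H}$. The resulting matrix $\tilde{\mathbf A}$ has $\mathbf A_0$ as its first block, and the moduli of its other entries satisfy

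$$\begin{pmatrix}\mathbf A_0&\le5K\theta^{-E}&\le2\\ \le2K\theta^{M-2E}&\ge1&\le2\\ \le4K\theta^{2M-E}&\le5K\theta^{M}&\ge1/2\end{pmatrix}.$$

By back substitution, the block upper triangular part has an inverse of norm at most $30K\theta^{-2E}$. Since $M=5E$ and $j\le H<K$, the remaining part has norm at most $5K^2\theta^{3E}$. The product of these bounds is $150K^3\theta^E\le1/2$. Hence $\tilde{\mathbf A}$ is invertible, with

$$\|\tilde{\mathbf A}^{-1}\|\le60K\theta^{-2E}\le\theta^{-3E}.$$

Undoing the scaling gives $\|\mathbf A^{-1}\|\le\theta^{-H-3E}\le\theta^{-2H}$. All the queries and sets lie in $Y_{a_0}$, and all the times lie in the time interval of $Y$. This is a certificate of size $j$. $\blacksquare$

**Theorem 4.5 (Memory hierarchy).** *For every $m\ge1$ there are constants $c,C>0$ such that every $\epsilon$-accurate nested method with memory at most $m$ and $\Lambda\ge C$ satisfies*

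$$T\ge c\,\ell\,\Lambda^{1/m}=\frac{c\,\ell^{1+1/m}}{\big(\log(N+T+2)\big)^{1/m}}.$$

*Proof.* Take $C$ so large that $w=(S/C_{m+1})^{1/m}\ge1$. The central descent has height $S$ and duration at most $T/h$. If $T/h\le wS$, Lemma 4.4 gives a certificate of size $m+1$, which contradicts (Rank). Hence $T>whS=\Omega(\ell\Lambda^{1/m})$. $\blacksquare$

The number of gradient evaluations enters this bound only through its logarithm. Thus even $\exp(\ell^{o(1)})$ local gradient steps cannot lower the exponent $1+1/m$.

Finally, we apply the results to the cost measure of [1], [2], counting one communication for each transmitted vector.

**Corollary 4.6 (Optimal work complexity).** *Fix $c_c,c_g>0$, and let the cost of a method be $c_cV+c_gN$. Under Assumptions 3.1 and 3.2, the following hold as $\epsilon\to0$.*

*(i) The least cost of an $\epsilon$-accurate nested method is*

$$\Theta\big(\log(1/\epsilon)\,\log\log(1/\epsilon)\big).$$

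*(ii) For fixed $m$, the least cost with memory at most $m$ is $O(\ell^{1+1/m})$ and $\Omega(\ell^{1+1/m}/(\log\ell)^{1/m})$.*

*Proof.* The upper bounds follow from Theorem 3.4. For the lower bounds, note that $V\ge T$. If $N+T>\ell^3$, the cost is $\Omega(\ell^3)$. Otherwise $\Lambda=\Omega(\ell/\log\ell)$, and Theorems 4.3 and 4.5 apply. $\blacksquare$

## V. Final Remarks & Future Work

For nested methods with preset common coefficients and fluctuating weights, the exponent $2$ obtained in [2] is optimal with one stored vector. A second vector lowers it to $3/2$, a third to $4/3$, and so on. No amount of storage makes the cost linear in $\log(1/\epsilon)$. By Theorems 3.4 and 4.3, memory of order $\log\log(1/\epsilon)$ is necessary and sufficient for $T+N=O(\log(1/\epsilon))$.

The lower bounds need some uncertainty about the weights. Suppose that $\mathbf W$ is constant and known exactly. Then some polynomial in $\mathbf W$ equals the exact averaging matrix. The agents can keep one vector in exact consensus and apply this polynomial to its stacked gradient by Horner's rule, using a second vector. This simulates centralized gradient descent with at most $n$ consensus steps per iteration.

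Our proofs do not cover a matrix that is constant but unknown, or coefficients chosen adaptively. It also remains open to remove the factor $(\log\ell)^{1/m}$ in Corollary 4.6(ii), and to find the optimal joint dependence on $\epsilon$, $\kappa$ and $\beta$. We have not optimized the constants or tested the two schedules numerically.
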